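# Thresholds for Universal Consistency of Shape Restricted Bernstein Polynomial Regression, with Distribution-Free Rates under Coordinatewise Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A shape restricted regression function on $[0,1]^d$ can be estimated from $n$ observations by least squares over Bernstein polynomials of order $N$, with linear inequalities and a bound $L_N$ on the coefficients. Wang and Ghosh (2011) obtained universal consistency when $R_NL_N^4\log L_N=o(n)$, where $R_N$ is the rank of the restriction matrix. This article strengthens their theorem in three ways. (i) For any restriction, $L_N^2=o(n)$ suffices for weak consistency and $L_N^2\log n=o(n)$ for strong consistency. For nonnegative, increasing or convex shapes with $N/\log n\to\infty$, the first condition is necessary if every least squares solution is to be consistent. (ii) Suppose that convexity is imposed in each of $d\ge2$ coordinates and that $L_N$ bounds the largest coefficient. Then some $L_N\to\infty$ gives universal consistency if and only if $(\log N)^{d-1}=o(n)$. For $N\ge n^3$ we determine all such bounds, apart from a logarithmic gap when $d=3$. (iii) If the regression function is also Lipschitz and has a known bound, and $d\ge4$, a suitable order gives risk $O(n^{-2/(d+1)})$ under every design with only a finite error variance. This rate is minimax when the worst case is also taken over designs. It holds up to logarithmic factors for $d=3$, and for $d=2$ with subexponential errors.

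**Key Words:** Bernstein Polynomial, Coordinatewise Convexity, Metric Entropy, Minimax Rate, Universal Consistency.

## 1 Introduction

Subject matter knowledge often determines the shape of a regression function without determining its form. A cost function, for example, may be known to be convex in each input when the other inputs are held fixed. Bernstein polynomials turn such information into linear inequalities on finitely many coefficients, and the fitted surface then has the required shape on the whole domain. The user must still choose the order $N$ and decide how large the coefficients may be.

Wang and Ghosh (2011) gave a distribution-free answer; see also Wang and Ghosh (2012). They bound the sum of the absolute coefficients by $L_N$ and assume only that the response has a second moment. Their Theorem 3.1 states weak universal consistency under
$$R_NL_N^4\log L_N/n\to0,\tag{1.1}$$
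and strong universal consistency under a further condition on $L_N$. It gives neither a converse nor a rate. Ghosal et al. (2023) carried the method to functional regression, where they assume $N\log N=o(n)$ and a smooth coefficient function. These arguments, like the general theory in Györfi et al. (2002), measure a sieve by its dimension. Work on $\ell_1$-constrained least squares depends much less on the dimension. It allows radii within logarithmic factors of $\sqrt n$, but under boundedness or tail assumptions (Greenshtein 2006; Bartlett, Mendelson and Neeman 2012).

Much is known about jointly convex regression. For Lipschitz convex functions the rate $n^{-4/(d+4)}$ is attainable up to logarithms under any design (Balázs, György and Szepesvári 2015), while least squares is suboptimal in high dimensions (Kur et al. 2024; Wang 2026). The linear inequalities of Wang and Ghosh describe the larger class of functions that are convex in each coordinate separately. Those results do not cover this class, which has received little attention (Ki and Guntuboyina 2025).

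In this article we first replace (1.1) by $L_N^2=o(n)$, for the same estimator and the same moment assumption. We then study coordinatewise convexity with the bound placed on the largest coefficient. For $d\ge2$ the order may then be as large as $\exp\{o(n^{1/(d-1)})\}$, and no larger. Finally, for bounded Lipschitz regression functions that are convex in at least four coordinates, we show that this estimator attains the distribution-free minimax rate $n^{-2/(d+1)}$. The Lipschitz condition alone gives $n^{-2/(d+2)}$.

Several ideas in the proofs come from earlier work. Güntürk and Li (2023) showed that the Bernstein basis behaves like a system of about $\sqrt N$ functions. Adaptive dyadic partitions and their coding are due to Birman and Solomjak (1967) and Cohen et al. (2001). Guntuboyina and Sen (2013) used refined partitions near the boundary to treat bounded convex functions. Bellec (2018) showed that, under unfavorable designs, univariate convex regression is as hard as monotone regression.

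Section 2 defines the sieves and Section 3 states the results. Section 4 lists what remains open. All proofs are in the Appendix.

## 2 Modelling Shape Restrictions with Bounded Coefficients

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$, with $\mathbf EY^2<\infty$. Put $m(x)=\mathbf E(Y\mid X=x)$ and $\varepsilon=Y-m(X)$. The law $\mu$ of $X$ is arbitrary. We write $\|\cdot\|$ for the $L_2(\mu)$ norm and $P$ for the law of $(X,Y)$. Their empirical versions are $\mu_n$, $\|\cdot\|_n$ and $P_n$. Constants $c,C$ may change from line to line and do not depend on $n$ or $N$.

Let $b_k(x,N)=\binom Nkx^k(1-x)^{N-k}$, and let $b_{\mathbf k}(x)=\prod_jb_{k_j}(x_j,N)$ for $\mathbf k\in\{0,\dots,N\}^d$. Write $B_Nf=\sum_{\mathbf k}f(\mathbf k/N)b_{\mathbf k}$. Lipschitz constants always refer to one coordinate at a time. If $f$ is $\Lambda$-Lipschitz, the binomial variance gives
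$$\|B_Nf-f\|_\infty\le d\Lambda/(2\sqrt N).\tag{2.1}$$

### 2.1 The Sieve with a Bound on the Sum

Let $\mathcal F$ be the class of continuous functions with the prescribed shape, and let $\mathbf A_N$ be its restriction matrix. The sieve of Wang and Ghosh (2011) is
$$\mathcal F_N=\Big\{\sum\beta_{\mathbf k}b_{\mathbf k}:\ \mathbf A_N\boldsymbol\beta\ge\mathbf 0,\ \sum|\beta_{\mathbf k}|\le L_N\Big\}.$$
The *standard restrictions* are nonnegativity, and monotonicity, convexity or concavity in individual coordinates. They prescribe the signs of the coefficients, or of their first or second differences in those coordinates.

### 2.2 The Convex Sieve with a Bound on the Maximum

Suppose that the shape is convexity in each of the first $q$ coordinates. Nonnegativity, and monotonicity in any coordinates, may be added. Define
$$\mathcal C_N=\Big\{\sum\beta_{\mathbf k}b_{\mathbf k}:\ \mathbf A_N\boldsymbol\beta\ge\mathbf 0,\ \max|\beta_{\mathbf k}|\le L_N\Big\}.$$
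Concavity, with or without monotonicity, reduces to this case by changing the sign of $Y$.

### 2.3 The Sieved Estimator

The estimator $m_N$ minimizes $\sum_i\{Y_i-f(X_i)\}^2$ over the sieve. For either sieve this is a quadratic program. Both $N\ge2$ and $L_N$ are deterministic sequences indexed by $n$.

We call $m_N$ *weakly universally consistent* if $\mathbf E\|m_N-m\|^2\to0$ for every measurable choice of minimizer, whenever $\mathbf EY^2<\infty$ and $m$ lies in the $L_2(\mu)$ closure of $\mathcal F$. *Strong* universal consistency means that $\|m_N-m\|\to0$ almost surely in the same generality.

## 3 Asymptotic Properties

We use the following approximation condition. It follows from the nestedness and denseness that Wang and Ghosh assume.

**(A)** For each $\eta>0$ there is a function $g$ with $\|g-m\|\le\eta$ that lies in the sieve for all large $n$.

**Property 3.1.** *Let the restrictions be standard, let $N\to\infty$, and let $m$ lie in the $L_2(\mu)$ closure of $\mathcal F$. Then* (A) *holds for $\mathcal F_N$ if $N^d=o(L_N)$, and for $\mathcal C_N$ if $L_N\to\infty$.*

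Let $H(t,\mathcal G)$ be the logarithm of the least number of supremum norm balls of radius $t$, with Borel centers, that cover $\mathcal G$. Write $\mathcal G|\Omega$ for the class of restrictions to a set $\Omega$. The first lemma reduces consistency to entropy bounds.

**Lemma 3.1.** *Let $\hat m_n$ be a least squares estimator over a class $\mathcal G_n$ of functions bounded by $L=L(n)\to\infty$. Assume* (A), *$\mathbf EY^2<\infty$, $L^2=o(n)$ and*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\frac1n\int_M^LtH(t,\mathcal G_n)\,dt=0.\tag{3.1}$$
*Assume also that there are Borel sets $\Omega$, with $\mu(\Omega^c)$ arbitrarily small, such that*
$$H(t,\mathcal G_n|\Omega)=o(n)\quad\text{for every }t>0.\tag{3.2}$$
*Then $\mathbf E\|\hat m_n-m\|^2\to0$. If $L^2\log n=o(n)$, then also $\|\hat m_n-m\|\to0$ almost surely.*

The next two lemmas supply the entropy bounds. The first does not involve the order at all. In Lemmas 3.2–3.4, $C$ depends only on $d$.

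**Lemma 3.2.** *For any $\mathbf A_N$ and $0<t\le1$, $H(tL_N,\mathcal F_N)\le Ct^{-3/2}$.*

For $0<t\le1$, put $\lambda(t)=t^{-1}\log(e/t)$ if $d=2$, and $\lambda(t)=t^{1-d}$ if $d\ge3$.

**Lemma 3.3.** *Let $q=d\ge2$ and $0<t\le1$.*

(a) *The class of coordinatewise convex, $1$-Lipschitz functions from $[0,1]^d$ to $[-1,1]$ has entropy at most $C\lambda(t)$ at radius $t$.*

(b) *$H(tL_N,\mathcal C_N)\le C(\log N)^{d-1}\lambda(t)$.*

For rates we also need to use the smoothing performed by the basis. Put $\kappa=5/2$ if $q=3$, and $\kappa=0$ if $q\ge4$.

**Lemma 3.4.** *Let $q\ge3$. If $(X_i,\zeta_i)$ are independent copies of $(X,\zeta)$ and $\mathbf E(\zeta\mid X)=0$, then*
$$\mathbf E\sup_{f\in\mathcal C_N}\Big|\frac1n\sum_{i=1}^n\zeta_if(X_i)\Big|\le CL_N(\mathbf E\zeta^2)^{1/2}\,\frac{N^{(d-3)/4}(\log N)^\kappa}{\sqrt n}.$$

Our first theorem concerns the original estimator.

**Theorem 3.1.** *Let $m_N$ be the estimator over $\mathcal F_N$, with $N\to\infty$ and $L_N\to\infty$.*

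(a) *For any $\mathbf A_N$, if* (A) *holds and $L_N^2=o(n)$, then $\mathbf E\|m_N-m\|^2\to0$.*

(b) *If in addition $L_N^2\log n=o(n)$, then $\|m_N-m\|\to0$ almost surely.*

(c) *Let the shape be any combination of nonnegativity, increase in some coordinates and convexity in some coordinates. If $N/\log n\to\infty$, then $m_N$ is weakly universally consistent if and only if $N^d=o(L_N)$ and $L_N^2=o(n)$.*

In particular, (1.1) alone gives strong consistency. For the convex sieve the relevant condition is
$$\begin{cases}L_N^2\log N=o(n),&d=2,\\ L_N^2(\log L_N)(\log N)^2=o(n),&d=3,\\ (L_N\log N)^{d-1}=O(n),&d\ge4.\end{cases}\tag{3.3}$$

**Theorem 3.2.** *Let $m_N$ be the estimator over $\mathcal C_N$, with $q=d\ge2$, $N\to\infty$ and $L_N\to\infty$.*

(a) *Under* (3.3), *$m_N$ is weakly universally consistent. It is strongly so if also $L_N^2\log n=o(n)$.*

(b) *Suppose that, along a subsequence, $N\ge n^3$ and*
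$$\liminf\frac{L_N^2(\log N)^{d-1}}n>0\quad(d=2,3),\qquad\frac{(L_N\log N)^{d-1}}n\to\infty\quad(d\ge4).$$
*Then there are $c>0$ and a distribution with $|Y|\le1$ and $m\equiv0$ such that, for infinitely many $n$, with probability at least $c$ every minimizer satisfies $\|m_N-m\|^2\ge c$.*

(c) *If $N\ge n^3$ and $d\ne3$, then weak universal consistency, strong universal consistency and* (3.3) *are equivalent.*

(d) *For any $d\ge2$ and any orders $N\to\infty$, some sequence $L_N\to\infty$ makes $m_N$ universally consistent, in either sense, if and only if $(\log N)^{d-1}=o(n)$.*

The last theorem gives finite sample bounds. Fix $L,\sigma>0$ and let $\mathcal F$ be a shape class from Section 2.2. Let $\mathcal P$ consist of all laws of $(X,Y)$ for which $m\in\mathcal F$ is $L$-Lipschitz, $|m|\le L$ and $\mathbf E\varepsilon^2\le\sigma^2$. No condition is placed on $\mu$.

**Theorem 3.3.** *Let $m_N$ be the estimator over $\mathcal C_N$, and let $n\ge2$.*

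(a) *If $q\ge3$, then for every distribution with $\mathbf EY^2<\infty$, whether or not $m$ has the prescribed shape,*
$$\mathbf E\|m_N-m\|^2\le\inf_{f\in\mathcal C_N}\|f-m\|^2+C_dL_N\{L_N+(\mathbf EY^2)^{1/2}\}\frac{N^{(d-3)/4}(\log N)^\kappa}{\sqrt n}.$$

(b) *Take $L_N=L$ and $N=\lceil n^{2/(d+1)}\rceil$. If $q\ge3$, then*
$$\sup_{\mathcal P}\mathbf E\|m_N-m\|^2\le Cn^{-2/(d+1)}(\log n)^\kappa.$$
*If $q=d=2$, this bound holds with $\kappa=4/3$ over the laws in $\mathcal P$ that satisfy $\mathbf E(e^{|\varepsilon|/\sigma}\mid X)\le2$.*

(c) *If $d\ge2$, every estimator $\tilde m$ satisfies $\sup_{\mathcal P}\mathbf E\|\tilde m-m\|^2\ge cn^{-2/(d+1)}$. This remains true if the errors are restricted to be $N(0,\sigma^2/4)$ and independent of $X$.*

*The constants in* (b) *and* (c) *depend only on $d$, $L$ and $\sigma$.*

To compare the admissible orders, note that $\mathcal F_N$ can approximate all positive constants only if $N^d=o(L_N)$. For standard restrictions $R_N$ is of order $N^d$, so (1.1) forces $N=o(n^{1/(5d)})$. When $d=2$ this means $N=o(n^{1/10})$. Theorem 3.1 allows $N=o(n^{1/4})$ for the same estimator, and Theorem 3.2 allows $N=e^{o(n)}$ for the convex sieve.

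## 4 Discussion

The number of coefficients does not govern the consistency of these estimators. With a bound on their sum, the entropy is bounded uniformly in the order. With convexity in every coordinate and a bound on their maximum, the order enters only through $(\log N)^{d-1}$.

Some questions remain open. For $d=3$, the sufficient and necessary conditions in Theorem 3.2(a) and (b) differ by a factor $\log L_N$. The necessary condition on $L_N$ is proved only for $N\ge n^3$. The counterexample for Theorem 3.1(c) exhibits one inconsistent least squares solution, whereas the one for Theorem 3.2(b) applies to all solutions. We do not know whether the logarithms in Theorem 3.3(b) can be removed. We have not treated cross-validated orders, and we report no numerical study.

## Appendix

## A Proofs

### A.1 Proof of Property 3.1

For $f\in\mathcal F$, the coefficients of $B_rf$ satisfy the restrictions, and $B_rf\to f$ uniformly. Raising the order in one coordinate from $r$ to $r+1$ produces coefficients $\tilde\beta$ whose differences in that coordinate are
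$$\Delta^p\tilde\beta_k=\frac{k\,\Delta^p\beta_{k-1}+(r+1-p-k)\,\Delta^p\beta_k}{r+1},\qquad p=0,1,2;$$
compare Wang and Ghosh (2011, Appendix A.1). The weights are nonnegative, and for $p=0$ they sum to one. Hence the restrictions in all coordinates are preserved, and the largest absolute coefficient does not increase. At every order $N\ge r$, the polynomial $B_rf$ therefore has admissible coefficients bounded by $\|f\|_\infty$. ∎

### A.2 Proof of Lemma 3.1

Fix $\eta\in(0,1)$, take $g$ from (A), and put $u=\hat m_n-g$. For large $n$ we have $|u|\le2L$. Choose $M\ge1$ so that $\limsup n^{-1}\int_{M/8}^LtH(t,\mathcal G_n)\,dt\le\eta^2$. Then choose $\Omega$ satisfying (3.2), with $M^2\mu(\Omega^c)\le\eta^2$ and $\mathbf E\varepsilon^21_{\Omega^c}(X)\le\eta^2$. In this proof $C$ is an absolute constant.

*Step 1: comparison of norms.* Consider the levels $t_l=2^{1-l}L$, $l\ge1$, that exceed $\eta/2$. For $|z|\le2L$,
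$$z^2\le\eta^2+4\sum_lt_l^21\{|z|>t_l\},\qquad\sum_lt_l^21\{|z|>t_l/2\}\le6z^2.\tag{A.1}$$
Let $\Omega_l=[0,1]^d$ if $t_l>M$, and $\Omega_l=\Omega$ otherwise. Take a minimal $t_l/4$-net of $\mathcal G_n|\Omega_l$, of size $e^{H_l}$. To each center $f$ attach the set $S=\{x\in\Omega_l:|f-g|>3t_l/4\}$. One of these sets satisfies
$$\Omega_l\cap\{|u|>t_l\}\subset S\subset\{|u|>t_l/2\}.$$

For a fixed set $S$ we have $\mathbf E\exp\{n\mu(S)/2-n\mu_n(S)\}\le1$. A union bound gives a variable $V_n\ge0$ with $\mathbf P(V_n>x)\le e^{-x}$ such that, for all $l$ and all sets at level $l$,
$$\mu(S)\le2\mu_n(S)+2(H_l+l+V_n)/n.$$
If $t_l>M$, then $t_l^2H_l\le C\int_{t_l/8}^{t_l/4}tH(t,\mathcal G_n)\,dt$. There are boundedly many other levels, and they have $H_l=o(n)$. At those levels $\Omega^c$ contributes at most $CM^2\mu(\Omega^c)$. Since $\sum_llt_l^2\le CL^2$, (A.1) gives
$$\|u\|^2\le C\big(\|u\|_n^2+\eta^2+L^2V_n/n\big)+o(1),\tag{A.2}$$
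with a deterministic $o(1)$.

*Step 2: the empirical norm.* Let $\varepsilon'$ be $1_\Omega(X)\,\varepsilon1\{|\varepsilon|\le K/2\}$ minus its conditional mean given $X$. Then $|\varepsilon'|\le K$. For a large fixed $K\ge1$, the variable $\rho=Y-g(X)-\varepsilon'$ has $\mathbf E\rho^2\le3\eta^2$. The least squares property gives $\|u\|_n^2\le2P_n\{(\varepsilon'+\rho)u\}$, so
$$\|u\|_n^2\le4P_n(\varepsilon'u)+4P_n\rho^2.$$

Take a minimal $\eta^2/K$-net of $\mathcal G_n|\Omega$, of size $e^{H'}$, and put $v=(f-g)1_\Omega$ for each center $f$. Apply Hoeffding's lemma conditionally on the design, with parameter $1/(8K^2)$. A union bound gives, for all such $v$,
$$P_n(\varepsilon'v)\le\|v\|_n^2/16+8K^2(H'+V_n')/n,$$
where $V_n'\ge0$ and $\mathbf P(V_n'>x)\le e^{-x}$. For a center nearest to $\hat m_n$ we have $P_n\{\varepsilon'(u-v)\}\le\eta^2$ and $\|v\|_n^2\le2\|u\|_n^2+2\eta^2$. Therefore
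$$\|u\|_n^2\le C\{P_n\rho^2+\eta^2+K^2(H'+V_n')/n\}.\tag{A.3}$$

Since $H'=o(n)$, (A.2) and (A.3) give $\limsup\mathbf E\|u\|^2\le C\eta^2$. Almost surely, $P_n\rho^2\to\mathbf E\rho^2$, and $V_n,V_n'\le2\log n$ for large $n$ by the Borel–Cantelli lemma. So $L^2\log n=o(n)$ gives $\limsup\|u\|^2\le C\eta^2$ almost surely. Let $\eta\to0$ along a sequence. ∎

### A.3 Proof of Lemma 3.2

For $|\theta|\le\pi$ we have $|1-x+xe^{i\theta}|^2\le\exp\{-4x(1-x)\theta^2/\pi^2\}$. Fourier inversion gives the first bound below. The second follows because $b_k(\cdot,N)$ is largest at $k/N$.
$$b_k(x,N)\le\frac C{\sqrt{1+Nx(1-x)}},\qquad\|b_k(\cdot,N)\|_\infty\le\frac C{\sqrt{1+\min(k,N-k)}}.\tag{A.4}$$

By scaling, take $L_N=1$. For $f\in\mathcal F_N$, substitute $x_j=\sin^2(z_j/\sqrt N)$ and call the resulting entire function $F(z)$. For complex $w$,
$$\sum_k|b_k(\sin^2w,N)|=(|\sin w|^2+|\cos w|^2)^N=\cosh^N(2\operatorname{Im}w)\le e^{2N(\operatorname{Im}w)^2}.$$
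Thus $|F(z)|\le\exp(2|\operatorname{Im}z|^2)$. By Cauchy's estimates, the derivatives of $F$ of order at most $4d$ are bounded on $\mathbb R^d$ by a constant depending only on $d$. Functions on a unit cube with bounded derivatives up to order $r$ have entropy $O(t^{-d/r})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). So each unit cube contributes entropy at most $Ct^{-1/4}$.

For $z\in[0,\pi\sqrt N/2]^d$, let $r_j$ be the distance from $z_j$ to the nearer endpoint. Then $\sqrt{Nx_j(1-x_j)}\ge2r_j/\pi$, and (A.4) gives $|F(z)|\le C\prod_j(1+r_j)^{-1}$. Hence $|F|\le t$ outside a fixed union of at most
$$2^d\,\#\Big\{\mathbf i\in\{1,2,\dots\}^d:\prod_ji_j\le C/t\Big\}\le Ct^{-5/4}$$
unit cubes. Approximating by zero outside this union gives total entropy at most $Ct^{-3/2}$. ∎

### A.4 Proof of Lemma 3.3

*Step 1: local slopes.* Let $f$ be coordinatewise convex and $1$-Lipschitz on $[0,1]^d$. A function is called multi-affine if it is affine in each coordinate. For a dyadic cube $Q$ of side $h$, let $s(Q)$ be the infimum, over multi-affine $p$, of the Lipschitz constant of $f-p$ on $Q$. Then $s(Q')\le s(Q)\le1$ for $Q'\subset Q$. Let $I_Qf$ be the multi-affine interpolant of $f$ at the vertices of $Q$. We claim that
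$$|f-I_Qf|\le dh\,s(Q)\ \text{ on }Q,\qquad\sum_{Q\text{ of side }h}s(Q)\le Ch^{1-d}.\tag{A.5}$$
The first bound holds because $I_Q$ reproduces $p$ and takes convex combinations of vertex values.

For the second, extend $f$ to $\mathbb R^d$ as $f(\bar x)+\sum_j|x_j-\bar x_j|$, where $\bar x$ is the point of $[0,1]^d$ nearest to $x$. The extension is coordinatewise convex and $1$-Lipschitz. Let $y$ be the center of $Q$, and put $Q^*=y+[-2h,2h]^d$, $w=f-I_{Q^*}f$ and $\delta(y)=-w(y)$.

On $Q^*$ the function $w$ is nonpositive and coordinatewise convex. A nonpositive convex function on an interval is everywhere at least twice its value at the midpoint. Using this once in each coordinate gives $-2^d\delta(y)\le w\le0$ on $Q^*$. Since $Q$ has distance more than $h$ from the boundary of $Q^*$, convexity gives $s(Q)\le2^d\delta(y)/h$.

The number $\delta(y)$ is the mean of $f$ over the vertices of $Q^*$, minus $f(y)$. Changing one coordinate at a time writes it as a sum over $j$ of averages of
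$$\tfrac12\{f(y'+2he_j)-2f(y')+f(y'-2he_j)\},$$
where $y'$ is $y$ shifted by $\pm2h$ in each coordinate before $j$. Along a row of cubes in direction $j$, these terms telescope to at most $4h$. Hence $\sum_Q\delta(y)\le4dh^{2-d}$, which proves (A.5).

*Step 2: part (a).* Put $e(Q)=hs(Q)$. Since $e(Q)\le h$, summing (A.5) over dyadic $h>t$ gives
$$\Phi(t):=\#\{Q:e(Q)>t\}\le\sum_{h>t}Ch^{2-d}/t\le C\lambda(t).$$
Starting from the unit cube, subdivide $Q$ whenever $e(Q)>t$. The resulting tree has at most $C\lambda(t)$ nodes, and there are at most $e^{C\lambda(t)}$ such trees.

Attach a multi-affine function $p_Q$ to each node, working down from the root. If $Q^+$ is the parent of $Q$, put $p_Q(v)=p_{Q^+}(v)+tz_{Q,v}$ at each vertex $v$ of $Q$. Here the integer $z_{Q,v}$ is chosen so that $|p_Q(v)-f(v)|\le t$, and $p_{Q^+}=0$ when $Q$ is the root. By (A.5), $|f-p_Q|\le de(Q)+t$ on $Q$. On leaves this is at most $(d+1)t$.

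The same bound gives $|z_{Q,v}|\le2+de(Q^+)/t$ below the root, while $|z_{Q,v}|\le1+1/t$ at the root. Consequently,
$$\sum_{Q,v}\log(1+|z_{Q,v}|)\le C\lambda(t)+C\int_t^1\Phi(r)\frac{dr}r\le C\lambda(t).$$
The number of integer vectors of length $r$ with $\sum\log(1+|z_i|)\le M$ is at most $e^{2M}\{\sum_{z\in\mathbb Z}(1+|z|)^{-2}\}^r$. So there are at most $e^{C\lambda(t)}$ approximants. Rescaling $t$ proves (a).

*Step 3: part (b).* Take $L_N=1$. Since the $b_{\mathbf k}$ are nonnegative and sum to one, it suffices to cover the coefficient arrays in the maximum norm. By reflection, it suffices to treat the indices with $\mathbf k/N\in[0,1/2]^d$.

Let $g$ be the piecewise multi-affine function with $g(\mathbf k/N)=\beta_{\mathbf k}$. It is coordinatewise convex and bounded by one, so its slopes on $[0,3/4]^d$ are at most $8$. Thus $G=g-8\sum_jx_j$ is nonincreasing there.

Let $\ell=\lceil\log_2N\rceil+1$. Put $p_0=3/4$, $p_l=2^{-l}$ for $1\le l\le\ell$, and $p_l=0$ for $l>\ell$. For $\mathbf l\in\{0,\dots,\ell+3\}^d$, round $G(p_{l_1},\dots,p_{l_d})$ down to a multiple $\hat G_{\mathbf l}$ of $t$. The array $\hat G$ is monotone, so it is determined by at most $C/t$ upper level sets. Each such set has $(\ell+4)^{d-2}$ two-dimensional slices, and each slice is described by one of at most $4^{\ell+4}$ lattice paths. Hence there are at most $\exp(C\ell^{d-1}/t)$ possible arrays. Fix one.

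The boxes $R_{\mathbf l}=\prod_j[p_{l_j+1},p_{l_j}]$ with $l_j\in\{1,\dots,\ell-1,\ell+1\}$ cover the relevant points $\mathbf k/N$. Put $o_{\mathbf l}=\hat G_{\mathbf l+2\cdot\mathbf 1}-\hat G_{\mathbf l-\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$. Telescoping along diagonals gives $\sum o_{\mathbf l}\le C\ell^{d-1}$. On the enlarged box $\prod_j[p_{l_j+2},p_{l_j-1}]$,
$$0\le G-\hat G_{\mathbf l-\mathbf 1}\le o_{\mathbf l}+t.$$

If $o_{\mathbf l}=0$, this determines $G$ on $R_{\mathbf l}$ to within $t$. Otherwise $t\le o_{\mathbf l}\le C$. The enlargement extends each nondegenerate side by at least half its length at both ends. Transplant $G-\hat G_{\mathbf l-\mathbf 1}$ affinely from $R_{\mathbf l}$ to the unit cube, making it constant in the degenerate coordinates. By convexity, the result is $4o_{\mathbf l}$-Lipschitz, and it is bounded by $2o_{\mathbf l}$. By (a), this box contributes at most $C\lambda(t/(4o_{\mathbf l}))\le Co_{\mathbf l}\lambda(t)$. Summing over $\mathbf l$ proves (b). ∎

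### A.5 Proof of Lemma 3.4

By scaling, take $L_N=1/2$. Write $W(f)=P_n(\zeta f)$ and $J=\lceil\log_2\sqrt N\rceil$. For $f\in\mathcal C_N$, let $g$ be the piecewise multi-affine interpolant of its coefficients.

*Step 1: an expansion.* Partition $[0,1]$ into $\{0\}$, $\{1\}$ and the intervals $[t,2t)$ and $[1-2t,1-t)$ for $t=1/4,1/8,\dots$. Assign length $t=0$ to the two singletons. Keep only the pieces that contain a point $k/N$. Their nonzero lengths are at least $1/(2N)$.

A *block* $R$ is a product of $q$ such pieces, of lengths $t_1,\dots,t_q$, and of singletons $\{k_j/N\}$ for $j>q$. Transplant $g$ affinely from the closure of $R$ to a function $g_R$ on $[0,1]^q$, constant in coordinates with $t_j=0$. Let $u_{\mathbf k}$ be the image of $\mathbf k/N\in R$, with entry zero in those coordinates. A piece of length $t$ has distance at least $t$ from $\{0,1\}$, so $g_R$ is $1$-Lipschitz. Thus (A.5) applies to $g_R$ in dimension $q$, with local slopes $s_R(Q)$.

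Let $I_i$ denote piecewise multi-affine interpolation on the grid of mesh $2^{-i}$. Then
$$g_R=I_1g_R+\sum_{i=1}^{J-1}(I_{i+1}-I_i)g_R+(g_R-I_Jg_R).$$
Number these terms $i=0,\dots,J$. For term $i$, partition $[0,1)^q$ into half-open dyadic cubes $Q$ of side $2^{-i}$, and put $K(R,Q)=\{\mathbf k:\mathbf k/N\in R,\ u_{\mathbf k}\in Q\}$.

For $i<J$, term $i$ is, on $Q$, a combination of the $3^q$ nodal functions $\chi_v$ of the next grid. In this case put
$$\psi_{R,Q,v}=\sum_{\mathbf k\in K(R,Q)}\chi_v(u_{\mathbf k})b_{\mathbf k}.$$
For $i=J$, let the $\psi_{R,Q,v}$ be the individual polynomials $b_{\mathbf k}$ with $\mathbf k\in K(R,Q)$. This gives
$$f=\sum_{i=0}^J\sum_R\sum_{Q,v}c_{R,Q,v}\,\psi_{R,Q,v}.$$
The functions $\psi$ are nonnegative and do not depend on $f$. For fixed $R$ and $i$ they sum to $\Psi_R=\sum_{\mathbf k/N\in R}b_{\mathbf k}$, and $\sum_R\Psi_R=1$.

The coefficients are bounded by $C$ for $i=0$. For $i\ge1$ they are bounded by $C2^{-i}s_R(Q)$, by (A.5). Let $V_{R,i}$ be the largest number of indices $v$ belonging to one cube. Since $s_R\le1$, (A.5) also gives
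$$\sum_{Q,v}c_{R,Q,v}^2\le CV_{R,i}\,2^{i(q-3)}.\tag{A.6}$$

*Step 2: the size of the functions $\psi$.* Define
$$\alpha_i(t)=\frac{1+Nt2^{-i}}{\sqrt{1+Nt}},\qquad a_{R,i}=\prod_{j\le q}\min\{1,\alpha_i(t_j)\}\prod_{j>q}\{1+\min(k_j,N-k_j)\}^{-1/2}.$$
The set $K(R,Q)$ is a product. In coordinate $j\le q$ it has at most $1+Nt_j2^{-i}$ indices, all with $\min(k_j,N-k_j)\ge Nt_j$. Hence (A.4) yields
$$V_{R,i}\max_{Q,v}\|\psi_{R,Q,v}\|_\infty\le Ca_{R,i}.\tag{A.7}$$
For $i<J$, the minimum with one comes from $\sum_kb_k(\cdot,N)=1$. For $i=J$, it comes from $\alpha_J\le2$.

Next, $\min\{1,\alpha_i(t)\}\le(1+Nt)^{-1/2}+\min(1,2^{J-i}\sqrt t)$. The sum of this expression over the retained pieces is at most $C(1+J-i)$. Each coordinate $j>q$ contributes a sum of at most $C\sqrt N$. Therefore
$$\sum_Ra_{R,i}\le C(1+J-i)^qN^{(d-q)/2}.\tag{A.8}$$

*Step 3: summation.* We have $\mathbf EW(\psi)^2\le\|\psi\|_\infty\mathbf E\{\zeta^2\psi(X)\}/n$. Apply the Cauchy–Schwarz inequality first over $(Q,v)$, using (A.6) and (A.7), and then over $R$, using (A.8). This gives
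$$\begin{aligned}\mathbf E\sup_f|W(f)|&\le\frac C{\sqrt n}\sum_{i=0}^J2^{i(q-3)/2}\sum_R\big[a_{R,i}\,\mathbf E\{\zeta^2\Psi_R(X)\}\big]^{1/2}\\&\le C\Big(\frac{\mathbf E\zeta^2}n\Big)^{1/2}N^{(d-q)/4}\sum_{i=0}^J2^{i(q-3)/2}(1+J-i)^{q/2}.\end{aligned}$$
The last sum is $O(N^{(q-3)/4})$ for $q\ge4$, and $O((\log N)^{5/2})$ for $q=3$. ∎

### A.6 Proof of Theorem 3.1

Lemma 3.2 gives $\int_0^{L_N}tH(t,\mathcal F_N)\,dt\le CL_N^2$. It also gives (3.2) with $\Omega=[0,1]^d$. So Lemma 3.1 proves (a) and (b). Property 3.1 then gives sufficiency in (c).

Every $f\in\mathcal F_N$ has $\int|f|\,dx\le L_N/(N+1)^d$. Taking $X$ uniform and $Y$ a large constant shows that $N^d=o(L_N)$ is necessary.

Now suppose that $N^d=o(L_N)$, but $L_N\ge2c\sqrt n$ along a subsequence. We select $n_1<n_2<\cdots$ from it inductively, with $n_1\ge4$, $n_{r+1}\ge2n_r$ and strictly increasing orders. Give mass $1/n_r$ to $z_r=\{1-1/N(n_r)\}\mathbf 1$, and give the remaining mass to $z_0=0$. Let
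$$Y=m(X),\qquad m(x)=1+\sum_j(x_j+x_j^2).$$
At every order at least two, the coefficients of $m$ satisfy all the restrictions strictly.

For $n=n_r$, put $w(x)=c\sqrt n\prod_jx_j^N$. Its only nonzero coefficient is at $(N,\dots,N)$, so it satisfies the restrictions. Let $p$ be the polynomial in $x_1$ of degree less than $r$ that agrees with $w$ at $z_0,\dots,z_{r-1}$. These points are already fixed and $N/\log n\to\infty$, so the coefficients of $p$ tend to zero as $n_r$ grows.

Choose $n_r$ so large that $\|p\|_\infty\le1$ and that $m-p$ has admissible coefficients of order $r+1\le N$, bounded by $2d+2$. By Section A.1 the same holds at order $N$. Since $N^d=o(L_N)$, the function $f=m-p+w$ lies in $\mathcal F_N$ for large $n_r$.

With probability at least $(1-2/n)^n\ge1/16$, all design points lie in $\{z_0,\dots,z_{r-1}\}$. Then $f$ fits the data exactly and is a minimizer. However,
$$\|f-m\|^2\ge n^{-1}(4^{-d}c\sqrt n-1)^2,$$
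which does not tend to zero. ∎

### A.7 Proof of Theorem 3.2

*Part (a).* For $M\ge1$, Lemma 3.3(b) bounds $\int_M^{L_N}tH(t,\mathcal C_N)\,dt$ by $C(\log N)^{d-1}$ times
$$L_N^2\quad(d=2),\qquad L_N^2\log L_N\quad(d=3),\qquad L_N^{d-1}M^{3-d}\quad(d\ge4).$$
So (3.3) implies (3.1). It also implies $L_N^2=o(n)$.

Take $\Omega=(\{0,1\}\cup[\tau,1-\tau])^d$. Then $\mu(\Omega^c)\to0$ as $\tau\to0$. On each of the $3^d$ boxes forming $\Omega$, members of $\mathcal C_N$ are coordinatewise convex and $2L_N/\tau$-Lipschitz. Lemma 3.3(a) gives $H(t,\mathcal C_N|\Omega)\le C_\tau\lambda(t/L_N)$. This is $o(n)$, by (3.3) and $N\to\infty$. Property 3.1 and Lemma 3.1 now prove (a).

*Part (b).* After reflecting coordinates, we may assume that every monotonicity restriction is a nonincreasing one.

*Step 1: bumps along a ridge.* Let $0<h\le h_0=1/(4d)$ and $u(y)=\sum_jy_j-d/2$. Let $Z$ be the set of points with $u=0$ whose first $d-1$ coordinates lie in $h\mathbb Z\cap[\frac12-h_0,\frac12+h_0]$. Then $Z\subset[1/4,3/4]^d$ and $|Z|\ge ch^{1-d}$. The open cubes of side $h$ centered at the points of $Z$ are disjoint and lie in $[0,1]^d$.

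Fix a smooth, radially nonincreasing $\phi\ge0$, supported in $(-1/2,1/2)^d$, with $\phi(0)>0$. For $\omega\in\{0,1\}^Z$, put
$$G_\omega(y)=\sqrt{h^2+u(y)^2}-u(y)-h+h\sum_{z\in Z}\omega_z\,\phi\Big(\frac{y-z}h\Big).\tag{A.9}$$
On the small cubes we have $|u|\le dh/2$. There the function $\sqrt{h^2+u^2}-u$ has first partial derivatives at most $-c$ and pure second derivatives at least $c/h$. Multiply $\phi$ by a small constant depending only on $d$. Then every $G_\omega$ is coordinatewise convex, nonincreasing and $3$-Lipschitz.

On $[0,\infty)^d$ we have $-1\le G_\omega\le d+1$. Also, $G_\omega\le0$ at points with $u\ge0$ outside the cubes where $\omega_z=1$. In particular, $G_\omega(y)\le0$ if some $y_j\ge d$.

If $\omega_z=1$ and $0\le\tau\le1/2$, then $G_\omega(z+\tau he_1)=h\gamma(\tau)$, where
$$\gamma(\tau)=\sqrt{1+\tau^2}-\tau-1+\phi(\tau e_1).$$
Here $\gamma(0)>0>\gamma(1/2)$ and $\gamma'\le-1/2$. Let $\tau_0$ be the zero of $\gamma$. For large $a$, define $\tau_1$ by $a\gamma(\tau_1)=1$. Then $0<\tau_0-\tau_1\le2/a$ and $\tau_1\ge\tau_0/2$.

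*Step 2: copies near a corner.* Put $\theta=1/(4d)$ and $\ell=\lfloor\log N/(12\log(4d))\rfloor$. There is a set $\mathcal I$ of at least $c\ell^{d-1}$ vectors $\mathbf i\in\{\ell,\dots,2\ell\}^d$ with the same coordinate sum. Let $D_{\mathbf i}=\operatorname{diag}(\theta^{i_1},\dots,\theta^{i_d})$. Each pair $(\mathbf i,z)\in\mathcal I\times Z$ defines a *cluster* of three points:
$$x^0=D_{\mathbf i}(z+\tau_0he_1),\qquad x^1=D_{\mathbf i}(z+\tau_1he_1),\qquad x^2=D_{\mathbf i}z.$$
For any $f$ that is convex in the first coordinate,
$$f(x^0)\le\tfrac14\ \text{ and }\ f(x^1)\ge\tfrac34\quad\Longrightarrow\quad f(x^2)\ge a\tau_0/8.\tag{A.10}$$

Let $\Lambda=\min\{L_N/(d+1),\sqrt{n/\log n}\}$ and $a=h\Lambda$. For $d\le3$ take $h=h_0$. For $d\ge4$ let $a\to\infty$ so slowly that $h\le h_0$ and $a^{d-3}=o\{(\Lambda\log N)^{d-1}/n\}$. There are at least $c(\Lambda\log N/a)^{d-1}$ clusters. Along the subsequence, the hypothesis therefore lets us retain $T=\lfloor c_1n/a^2\rfloor$ of them, for a fixed $c_1>0$. Both $a$ and $T$ tend to infinity.

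Given labels $\omega=(\omega^{\mathbf i}_z)$, equal to zero for the clusters not retained, define
$$g_\omega(x)=\Lambda\max\Big\{0,\ \max_{\mathbf i\in\mathcal I}G_{\omega^{\mathbf i}}(D_{\mathbf i}^{-1}x)\Big\}.$$
This function is nonnegative, nonincreasing, coordinatewise convex and at most $L_N$. Hence $B_Ng_\omega\in\mathcal C_N$. Its Lipschitz constant is at most $3\Lambda N^{1/6}$. By (2.1) and $N\ge n^3$,
$$n\|B_Ng_\omega-g_\omega\|_\infty^2\le C.\tag{A.11}$$

If $\mathbf i'\ne\mathbf i$, then $i_j'<i_j$ for some $j$. So $D_{\mathbf i}^{-1}$ sends every cluster point of copy $\mathbf i'$ to a point with a coordinate at least $d$. It follows that $g_\omega$ vanishes on each cluster with label zero. On a cluster with label one, $g_\omega(x^0)=0$ and $g_\omega(x^1)=1$. For large $n$, $g_\omega$ also vanishes on any fixed finite subset of $(0,1]^d$.

*Step 3: the distribution.* Let $\delta=2^{-10}$. Choose sample sizes $n_1<n_2<\cdots$ inductively from the subsequence. Stage $r$ consists of the $T$ clusters built for $n=n_r$. In each of them, give $x^0,x^1,x^2$ the masses $1/n,\ \delta/n,\ \delta/n$.

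A stage has mass at most $3c_1/a^2$, which tends to zero. We can therefore arrange the following:

- the total mass of all stages is less than one;
- the stages after $r$ have total mass at most $1/(rn_r)$;
- the number of atoms in earlier stages is $o(T)$;
- the earlier atoms are distinct from the new ones, and every $g_\omega$ of stage $r$ vanishes on them.

Place the remaining mass at $\mathbf 1$, and count this point among the earlier atoms. At points of type $x^1$, let $Y=1$ with probability $\delta$ and $Y=-\delta/(1-\delta)$ otherwise. Elsewhere let $Y=0$. Then $|Y|\le1$ and $m\equiv0$.

*Step 4: every minimizer fails.* Take $n=n_r$. With probability at least $1-1/r$, no later stage is observed. On this event $m_N$ minimizes
$$S(f)=\sum_{i:\,X_i\text{ in stage }r}\{f(X_i)-Y_i\}^2+\sum_{x\text{ earlier}}n_x\{f(x)-\bar Y_x\}^2,$$
where $n_x$ is the number of observations at $x$ and $\bar Y_x$ is their mean response. Unobserved atoms contribute zero.

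Give a cluster label one when exactly one observation falls in $\{x^1,x^2\}$ and that observation has $Y=1$. Then $g_\omega$ fits these clusters exactly. In each cluster, the expected number of unfitted responses equal to one is at most $2\delta^3$. The expected sum of squares of its negative responses is also at most $2\delta^3$. Each earlier atom contributes at most one in expectation. So $\mathbf ES(g_\omega)\le4\delta^3T+o(T)$. On the event above, (A.11) gives $S(m_N)\le2S(g_\omega)+C$.

Let $V$ count the clusters in which $x^0$ is observed and $x^1$ is observed with $Y=1$. The probability of this for one cluster tends to $(1-e^{-1})(1-e^{-\delta^2})>\delta^2/2$. If the premise of (A.10) fails for $m_N$ in such a cluster, that cluster adds at least $1/16$ to $S(m_N)$. So the conclusion of (A.10) holds in at least
$$U=V-32S(g_\omega)-C$$
clusters, for every minimizer.

We have $U\le T$, and $\mathbf EU\ge(\delta^2/2-128\delta^3)T-o(T)\ge\delta^2T/4$ for large $r$. Hence $\mathbf P(U\ge\delta^2T/8)\ge\delta^2/8$. With probability at least $\delta^2/8-1/r$, every minimizer therefore satisfies
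$$\|m_N\|^2\ge\frac{\delta^2T}8\cdot\frac\delta n\cdot\Big(\frac{a\tau_0}8\Big)^2\ge c.$$
This proves (b).

*Parts (c) and (d).* If $N\ge n^3$, then (3.3) implies $L_N^2\log n=o(n)$. If also $d\ne3$, failure of (3.3) gives the hypothesis of (b), which excludes both kinds of consistency. This proves (c).

If $(\log N)^{d-1}=o(n)$, then (a) applies to any $L_N$ that grows slowly enough. Otherwise $(\log N)^{d-1}\ge cn$ along a subsequence. On it $N\ge n^3$ eventually, and (b) applies to every $L_N\to\infty$. This proves (d). ∎

### A.8 Proof of Theorem 3.3

*Part (a).* The quantity $\|f-m\|^2$ differs from $P(f^2-2Yf)$ by a constant, and $m_N$ minimizes $P_n(f^2-2Yf)$. Let $\xi_i$ be independent random signs. Symmetrization and the contraction inequality give
$$\begin{aligned}\mathbf E\|m_N-m\|^2-\inf_{\mathcal C_N}\|f-m\|^2&\le\mathbf E\sup_{\mathcal C_N}(P-P_n)(f^2-2Yf)\\&\le4L_N\,\mathbf E\sup_{\mathcal C_N}|P_n(\xi f)|+4\,\mathbf E\sup_{\mathcal C_N}|P_n(\xi Yf)|.\end{aligned}$$
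Apply Lemma 3.4 with $\zeta=\xi$ and with $\zeta=\xi Y$.

*Part (b).* We have $B_Nm\in\mathcal C_N$, and (2.1) gives $\|B_Nm-m\|^2\le C/N$. For the stated order, both $1/N$ and $N^{(d-3)/4}/\sqrt n$ are $O(n^{-2/(d+1)})$. So (a) settles the case $q\ge3$.

For $q=d=2$ we use Massart (2007, Theorem 6.8 and Corollary 6.9). Suppose that every member $w$ of a countable class satisfies $P|w|^k\le k!\,r^2b^{k-2}/2$ for all $k\ge2$. Suppose also that, for each $t$, the class is covered by $e^{H(t)}$ brackets whose widths satisfy these bounds with $t$ in place of $r$. Then, with probability at least $1-e^{-x}$,
$$n\sup_w(P-P_n)w\le C\Big\{\sqrt n\int_0^r\sqrt{H(t)}\,dt+(b+r)H(r)+r\sqrt{nx}+bx\Big\}.$$

Apply this to the excess losses $w_f=(Y-f)^2-(Y-m)^2$, for $f\in\mathcal C_N$ with $\|f-m\|\le r\le4L$. A countable dense subclass suffices. Since $|w_f-w_g|\le(4L+2|\varepsilon|)|f-g|$, the moment condition holds with $Cr$ in place of $r$ and with a constant $b$. Likewise, a uniform $t$-net gives brackets of size $Ct$.

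Let $\delta^2=C_1(\log^2n/n)^{2/3}$, with $C_1$ large. We may assume $\delta\le L$, since the risk is at most $4L^2$. Lemma 3.3(b) gives $\int_0^\delta\sqrt{H(t,\mathcal C_N)}\,dt\le\sqrt n\,\delta^2$. Entropy is nonincreasing, so for $r\ge\delta$ the integral up to $r$ is at most $\sqrt n\,\delta r$, and $H(r,\mathcal C_N)\le n\delta^2$.

Take $r=2^j\delta$ for $j\ge0$, and replace $x$ by $x+j$. With probability at least $1-2e^{-x}$, for all such $r\le4L$,
$$\sup_{\|f-m\|\le r}(P-P_n)w_f\le C\Big(\delta r+r\sqrt{\frac{x+j}n}+\frac{x+j}n\Big)\le\frac{r^2}8+C\Big(\delta^2+\frac xn\Big).$$
Since $Pw_f=\|f-m\|^2$, it follows that $\|f-m\|^2\le2P_nw_f+C(\delta^2+x/n)$ for all $f\in\mathcal C_N$. Use $P_nw_{m_N}\le P_nw_{B_Nm}$ and integrate over $x$. This gives $\mathbf E\|m_N-m\|^2\le C/N+C\delta^2$, as required.

*Part (c).* Reflect coordinates as in Section A.7, and use (A.9) with $h=h_0n^{-1/(d+1)}$. For a small $c_2>0$, each function $m_\omega=c_2(1+G_\omega)$ lies in $\mathcal F$, is $L$-Lipschitz and is bounded by $L$. Let $X$ be uniform on $Z$, with independent $N(0,\sigma^2/4)$ errors.

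Changing one label changes $m_\omega$ at exactly one point of $Z$, by $c_2h\phi(0)$. The Kullback–Leibler divergence between the two laws of the sample is at most $Cnh^2/|Z|\le Cnh^{d+1}\le C$. When neighboring divergences are bounded, Assouad's lemma (Tsybakov 2009, Theorem 2.12) shows that every estimator of $\omega$ has, for some $\omega$, at least $c|Z|$ wrong labels in expectation.

Estimate each label by rounding $\tilde m(z)$ to the nearer of its two possible values. Each wrong label adds at least $ch^2/|Z|$ to $\|\tilde m-m_\omega\|^2$. The maximal risk is therefore at least $ch^2$, which is of order $n^{-2/(d+1)}$. ∎
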